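# Optimal monotone recursions for bounding the inverse of H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard infinity norm bounds for the inverse of a Nekrasov matrix are built from the moduli of its off-diagonal entries by nondecreasing operations. We determine the cost of extending such bounds to $H$-matrices when every nondecreasing function is admitted as an operation. With two arguments per operation, at least $n(n-1)(4n-5)/6$ operations are needed for a finite bound on all $H$-matrices of order $n$, and Gaussian elimination uses at most $3n^2$ more. This lower bound allows arbitrarily large diagonal scalings. For limited scalings with a dominance margin of one half, and operations that read one row each, repeating the Nekrasov recursion until elimination becomes cheaper is optimal within a factor $O(\log n)$.

## 1. Introduction

All matrices below are complex, of order $n\ge2$, and have nonzero diagonal entries. We write

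- $N=\{1,\dots,n\}$, and $\mathbf 1$ for a vector of ones;
- $A=D-L-U$, with $D$ diagonal, $L$ strictly lower and $U$ strictly upper triangular;
- $\langle A\rangle=|D|-|L|-|U|$ for the comparison matrix;
- $J(A)=\rho\big(|D|^{-1}(|L|+|U|)\big)$ for the Jacobi radius;
- $\|A^{-1}\|_\infty=\infty$ if $A$ is singular.

We also need the recursions
$$h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad z_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A)+1 .$$

**Definition 1.** $A$ is an *$H$-matrix* if $\langle A\rangle$ has a nonnegative inverse. It is a *Nekrasov matrix* if $h_i(A)<|a_{ii}|$ for all $i\in N$.

Each of the following characterizes $H$-matrices [3]: $J(A)<1$; the leading principal minors of $\langle A\rangle$ are positive; $\langle A\rangle x>0$ for some $x>0$. An $H$-matrix satisfies $|A^{-1}|\le\langle A\rangle^{-1}$. Hence $\|\langle A\rangle^{-1}\|_\infty$ is the best bound for $\|A^{-1}\|_\infty$ that depends only on moduli, and elimination computes it at cubic cost.

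Varah [20] gave a bound of quadratic cost for strictly diagonally dominant matrices. Cvetković, Dai, Doroslovački and Li reached a wider class at the same order of cost.

**Theorem 1** ([5]). *Every Nekrasov matrix satisfies*
$$\|A^{-1}\|_\infty\le\min\left\{\frac{\max_i z_i(A)/|a_{ii}|}{1-\max_i h_i(A)/|a_{ii}|},\ \frac{\max_i z_i(A)}{\min_i\big(|a_{ii}|-h_i(A)\big)}\right\}.\tag{1}$$

These bounds were sharpened in [13, 14], and similar ones exist for larger classes, such as the $S$-Nekrasov matrices [6]. Can a formula of this kind reach all $H$-matrices and still be cheaper than elimination?

To make the question precise, assign the value $\infty$ to (1) when a denominator is not positive. Every quantity in the computation can then be arranged to grow with the off-diagonal moduli. We keep only this feature.

**Definition 2.** Fix a diagonal and a set $E$ of off-diagonal positions, by default all of them. Consider the matrices with this diagonal whose off-diagonal entries vanish outside $E$.

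A *monotone recursion* is a finite list of quantities. First come the *inputs* $|a_{ij}|$, $(i,j)\in E$. Then come the *steps* $g=f_g(g_1,\dots,g_q)$, where the arguments $g_1,\dots,g_q$ are earlier quantities and $f_g:[0,\infty]^q\to[0,\infty]$ is nondecreasing in each variable. The last step is denoted by $F$. The recursion

- is *sound* if $F(A)=\infty$ for every singular $A$ under consideration;
- *covers* $A$ if $F(A)<\infty$;
- is *binary* if every step has at most two arguments;
- is a *row recursion* if every step reads inputs from only one row, together with any number of earlier steps.

The functions $f_g$ may depend on the diagonal in any way, and need not be continuous or computable. Sums, products, positive powers, maxima and minima are allowed. So is $x\mapsto1/(|a_{ii}|-x)$, continued by $\infty$. Every recursion that bounds $\|A^{-1}\|_\infty$ from above is sound. The bound (1) is a binary recursion with $O(n^2)$ steps, and also a row recursion with $2n+1$ steps.

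We prove that elimination is optimal in both models, including the leading constant. We also prove that, for limited scalings, repetitions of the recursions for $h_i$ and $z_i$ are nearly optimal among row recursions.

The closest earlier exact results restrict the operations. Klyuev and Kokovkin-Shcherbak [12] proved elimination optimal among methods using row and column operations. Paterson [16] and Mehlhorn and Galil [15] found the exact monotone complexity of the Boolean matrix product. Jerrum and Snir [9] obtained exact counts over semirings; see also [10]. Eppstein [7] proved a cubic bound for non-adaptive shortest path relaxations.

Our binary recursions are the monotone real circuits of Pudlák [17] and of Haken and Cook [8]. The usual method for such circuits goes back to Razborov [18], and it loses logarithmic factors already for Boolean triangle detection [2]. Our exact count comes from a different, local argument. It borrows from Karchmer and Wigderson [11] the idea of tracing an inequality backwards through a computation. The proof for limited scalings does use approximations in the spirit of [18].

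Monotonicity is a real restriction. With subtraction, elimination is not optimal [19]. There are also nearly linear algorithms for $M$-matrices, with polylogarithmic dependence on condition numbers [1]. Our results make no claim about such algorithms.

## 2. New estimations

Fix $\theta>1$. For $p\in\mathbb Z^n$ put
$$A[p]=XAX^{-1},\qquad X=\operatorname{diag}(\theta^{p_1},\dots,\theta^{p_n}).$$
All these matrices have the same diagonal and the same Jacobi radius. The *upper density* of $Z\subseteq\mathbb Z^n$ is $\limsup_{M\to\infty}M^{-n}|Z\cap\{1,\dots,M\}^n|$.

We regard $E$ as a directed graph, and let $t_2$ and $t_3$ be the numbers of its directed cycles of lengths two and three. For the full pattern,
$$t_2=\frac{n(n-1)}2,\qquad t_3=\frac{n(n-1)(n-2)}3,\qquad \nu_n:=t_2+2t_3=\frac{n(n-1)(4n-5)}6 .$$

**Theorem 2.** *Let $E$ be the set of nonzero off-diagonal positions of $A$. Suppose that a sound monotone recursion with $T$ steps covers $A[p]$ for a set of $p$ of positive upper density.*

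*(a) If the recursion is binary, then $T\ge t_2+2t_3$.*

*(b) If it is a row recursion, then $T\ge t_2+1$.*

*(c) If every step has at most $q\ge2$ arguments, then $T\ge(t_2+t_3)/\binom q2$.*

The second theorem concerns scalings in a prescribed range.

**Theorem 3.** *Suppose that $\theta|a_{ij}|\ge|a_{ii}|$ for all $i\ne j$, and let $T,M$ be integers with $n\le T\le nM/100$. A sound row recursion with at most $T$ steps covers $A[p]$ for at most a fraction*
$$(T+1)\exp\Big(-\frac{n^2}{5000\,T}\Big)$$
*of the vectors $p\in\{1,\dots,M\}^n$.*

Classical procedures give the corresponding upper bounds. Say that $E$ has *no fill-in* if it is symmetric and, for each $k$, the neighbours of $k$ that are larger than $k$ are pairwise adjacent. Full and band patterns are examples. Let $\mathcal H(r,K)$ be the class of matrices for which some $x>0$ satisfies
$$(|L|+|U|)x\le r|D|x,\qquad \max_i x_i\le K\min_i x_i .$$

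**Theorem 4.** *(a) Let $E$ have no fill-in. The function equal to $\|\langle A\rangle^{-1}\|_\infty$ on $H$-matrices, and to $\infty$ otherwise, is computed by a binary recursion with at most $2t_3+7t_2+3n$ steps. It is also computed by a row recursion with $t_2+n+1$ steps.*

*(b) For the full pattern, a sound binary recursion with $\nu_n$ steps covers all matrices with $J(A)<1/(n-1)$.*

*(c) For every $k\ge1$, a row recursion $F_k$ with $2kn+1$ steps satisfies $\|A^{-1}\|_\infty\le F_k(A)$ for all $A$. If $0<r<1$ and $Kr^k\le1/2$, then $F_k(A)\le2\|\langle A\rangle^{-1}\|_\infty$ on $\mathcal H(r,K)$.*

For the full pattern, the binary count in (a) is $\nu_n+3n^2$. The recursion in (b) is only a test of nonsingularity. Together, the theorems give the following answer to our question.

**Corollary 1.** *Fix the diagonal and take the full pattern.*

*(a) Let $0<r\le1$. If finitely many sound binary recursions together cover all matrices with $J(A)<r$, then one of them has at least $\nu_n$ steps. This number is exact for $r\le1/(n-1)$. For row recursions, one of them has more than $n(n-1)/2$ steps.*

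*(b) Let $1/n\le r\le1/2$ and $K\ge2$. The least number $T$ of steps of a sound row recursion covering $\mathcal H(r,K)$ satisfies*
$$c_1\,\frac{n\min\{n,\log K\}}{\log n}\le T\le c_2\,n\min\left\{n,\left\lceil\frac{\log K}{\log(1/r)}\right\rceil\right\},$$
*with absolute constants $c_1,c_2>0$. In particular, $T=\Theta(n\log K/\log n)$ for $r=1/n$ and $n\le K\le2^n$.*

The proof of Theorem 2 needs some notation and two lemmas. The idea is that, near a typical scaling, an intermediate quantity can represent only one entry of the matrix. Every short cycle then needs its own step, at which two of its entries are combined.

Fix a sound recursion. Until the end of that proof, a *cycle* means a directed cycle of length two or three in $E$, regarded as a set of edges. Two distinct edges lie together on at most one cycle. Choose an integer $\kappa\ge1$ with $\theta^\kappa|a_{ij}|\ge|a_{ii}|$ for all $(i,j)\in E$.

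For a cycle $C$ and $u\in\mathbb Z^C$, let $A[p,C,u]$ be the input with moduli
$$|a_{ij}|\,\theta^{\,p_i-p_j+u_{ij}}\qquad\text{for }(i,j)\in C,$$
and with zeros in all other off-diagonal positions. For $d\in\mathbb Z^n$ put $(\partial d)_{ij}=d_i-d_j$. Then
$$A[p+d,C,u]=A[p,C,u+\partial d].\tag{2}$$

We say that a quantity $g$ *fires* on $(C,u)$ at $p$ if $g(A[p,C,u])>g(A[p])$. This notion has four properties.

- **(P1)** Firing is preserved when $u$ is increased.
- **(P2)** If a step fires, then one of its arguments fires.
- **(P3)** The input in position $e$ fires exactly when $e\in C$ and $u_e>0$.
- **(P4)** If $A[p]$ is covered and $\sum_{e\in C}u_e\ge3\kappa$, then $F$ fires.

The first three are immediate. In (P4), the product of the moduli along $C$ is at least the product of the corresponding diagonal moduli. Decrease one modulus until equality holds, and choose its phase so that the determinant vanishes. Soundness and monotonicity give $F(A[p,C,u])=\infty$.

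For $e\in C$, let $u^e(\alpha,\beta)$ be the vector equal to $-\alpha$ on $e$ and to $\beta$ on the rest of $C$. Let $W$ be the number of triples $(g,C,e)$, where $g$ is a quantity and $e\in C$. Put $B=(W+1)(2W+4)$. Take an integer $Q\ge\kappa$ and put $R=8Q$. A *scale* is a pair
$$(\eta,\Lambda)=(R^a,R^b),\qquad a,b\in\mathbb Z,\quad 0\le a,\quad a+2\le b\le B .$$
The number of scales does not depend on $Q$.

**Lemma 1.** *For every $p$ there is a scale such that, for all $(g,C,e)$,*

- ***(S1)*** *if $g$ fires on $(C,R\Lambda\mathbf 1)$, then it fires on $(C,\eta\mathbf 1)$;*
- ***(S2)*** *if $g$ fires on $(C,u^e(\eta,R\Lambda))$, then it fires on $(C,u^e(R\eta,\Lambda))$.*

*Proof.* For each pair $(g,C)$, the truth value of "$g$ fires on $(C,R^c\mathbf 1)$" changes at most once as $c$ increases. Split $\{0,\dots,B-1\}$ into $W+1$ blocks of $2W+4$ consecutive integers. On one block, say $\{c_0-W-1,\dots,c_0+W+2\}$, all these truth values are constant.

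The vectors $u^e(R^{c_0-s},R^{c_0+1+s})$ increase with $s=0,\dots,W+1$. Hence, for some $s\le W$, no triple $(g,C,e)$ changes its firing status between $s$ and $s+1$. Take $\eta=R^{c_0-s-1}$ and $\Lambda=R^{c_0+1+s}$. $\square$

At a given scale and a given $p$, we use two more terms.

- A quantity *follows $e$ on $C$* if it fires on $(C,\eta\mathbf 1)$ but not on $(C,u^e(\eta,R\Lambda))$.
- For distinct $e,e'\in C$, a step with two arguments *joins $(e,e')$ on $C$* if it fires on $(C,u^e(R\eta,\Lambda))$, while one argument does not fire on $(C,u^e(\eta,R\Lambda))$ and the other does not fire on $(C,u^{e'}(\eta,R\Lambda))$.

**Lemma 2.** *Fix a scale, a quantity $g$, cycles $C,C'$ (possibly equal) and edges $e\ne e'$. Each of the following sets has upper density at most $1/Q$:*

*(i) the set of $p$ at which $g$ follows $e$ on $C$ and follows $e'$ on $C'$;*

*(ii) for $C$ of length three, the set of $p$ at which $g$ joins $(e,e')$ on $C$ and follows $e$ on $C'$.*

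*Proof.* Suppose first that $g$ follows $e$ on a cycle $C$ both at $p$ and at $p+d$, where $(\partial d)_e\ge2\eta$ and $\|\partial d\|_\infty\le R\Lambda/2$. Then $\eta\mathbf 1\le u^e(\eta,R\Lambda)+\partial d$ on $C$. By (2),
$$g(A[p])<g(A[p,C,\eta\mathbf 1])\le g\big(A[p+d,C,u^e(\eta,R\Lambda)]\big)\le g(A[p+d]).\tag{3}$$

Let $Z$ be the set in question. We shall find $d$ such that $p$ and $p+sd$ never both lie in $Z$, for $1\le s\le Q$. The translates $Z,Z+d,\dots,Z+Qd$ are then disjoint, which proves the density bound.

(i) Since $e\neq e'$, the edge $e$ and the reverse of $e'$ form an acyclic graph. Let $v_i\in\{0,1,2\}$ be the length of the longest path from $i$ in this graph, and put $d=2\eta v$. Then
$$(\partial d)_e\ge2\eta,\qquad(\partial d)_{e'}\le-2\eta,\qquad Q\|\partial d\|_\infty\le R\Lambda/2 .$$
If $p,p+sd\in Z$, then (3) for $e$ gives $g(A[p])<g(A[p+sd])$. Applied to $e'$, with the two points interchanged, it gives the opposite inequality.

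(ii) The edges $e,e'$ have exactly one common vertex. Choose $d$ supported on their other two endpoints, with
$$(\partial d)_e=-2\eta,\qquad(\partial d)_{e'}=2\Lambda .$$
Again $Q\|\partial d\|_\infty\le4Q\Lambda=R\Lambda/2$. Suppose that $p,p+sd\in Z$. Applying (3) on $C'$ gives $g(A[p+sd])<g(A[p])$.

Now put $w=u^e(R\eta,\Lambda)$. On $C$ we have
$$w\le u^e(\eta,R\Lambda)+s\,\partial d,\qquad w\le u^{e'}(\eta,R\Lambda)+s\,\partial d .$$
Indeed, the first inequality on $e$ reads $-R\eta\le-(2s+1)\eta$, and the second on $e'$ reads $\Lambda\le2s\Lambda-\eta$. In all other coordinates the right sides are at least $R\Lambda/2$.

Since $g$ joins $(e,e')$ at $p+sd$, it follows that each argument of $g$ is no larger at $A[p,C,w]$ than at $A[p+sd]$. Since $g$ fires on $(C,w)$ at $p$, we obtain
$$g(A[p])<g(A[p,C,w])\le g(A[p+sd]),$$
a contradiction. $\square$

*Proof of Theorem 2.* We may assume that there is a cycle. After deleting unused steps, we may also assume that every step except $F$ is an argument of a later step.

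The number of sets in Lemma 2, over all scales and all other choices, does not depend on $Q$. For large $Q$ there is therefore a vector $p$ outside all of them for which $A[p]$ is covered. Fix this $p$ and a scale given by Lemma 1.

Call a quantity *alive on $C$* if it fires on $(C,\eta\mathbf 1)$. By (S1), a quantity that fires on $(C,u)$ for any $u\le R\Lambda\mathbf 1$ is alive on $C$. Let $g_C$ be the first quantity that fires on $(C,u^e(\eta,R\Lambda))$ for every $e\in C$. It exists by (P4), and it is a step by (P3).

Call a quantity a *carrier* if, for some $C$, it is alive on $C$ and precedes $g_C$. For each such $C$ it follows an edge of $C$, by the minimality of $g_C$. Since $p$ avoids the sets in Lemma 2(i), this edge is unique and does not depend on $C$. We call it the *label* of the carrier. The label of an input is its own position, and $F$ is not a carrier.

*Claim 1. Every step that is a carrier has a carrier among its arguments.*

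This follows from (P2).

*Claim 2. The step $g_C$ has two arguments that are alive on $C$ and have distinct labels in $C$.*

By (P2), some argument is alive on $C$. It is a carrier, with a label $e\in C$. Again by (P2), some argument fires on $(C,u^e(\eta,R\Lambda))$. That argument is also alive on $C$, and its label is not $e$.

Two distinct labels determine at most one cycle. Thus a step with $q$ arguments equals $g_C$ for at most $\binom q2$ cycles, which proves (c).

For (b), let $C=\{(i,j),(j,i)\}$. The two arguments in Claim 2 cannot both be inputs, since they would belong to different rows. So some step is a carrier with label in $C$. This gives $t_2$ distinct steps, and $F$ is one more.

For (a), suppose that the recursion is binary. The steps $g_C$ are then pairwise distinct.

*Claim 3. If $C$ has length three, then $g_C$ is not a carrier.*

Suppose that $g_C$ is alive on $C'$ and precedes $g_{C'}$, so that $C'\ne C$. Let its arguments $g_1,g_2$ have labels $e,e'$. One of them, say $g_1$, is alive on $C'$, and hence $e\in C'$. Then $e'\notin C'$, so $g_2$ is not alive on $C'$. Thus neither argument fires on $(C',u^e(\eta,R\Lambda))$, and $g_C$ follows $e$ on $C'$. By Claim 2 and (S2), it also joins $(e,e')$ on $C$. This contradicts the choice of $p$.

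Now divide the steps into three sets: the set $\mathcal G$ of all $g_C$, the set $\mathcal X$ of the remaining carriers, and the rest, $\mathcal Y$. Let $\mu$ be the number of steps that are not carriers. Claim 3 gives
$$t_3+|\mathcal Y|\le\mu.\tag{4}$$
All these $\mu$ steps except $F$ occur as arguments. By Claims 1 and 2, a step in $\mathcal G$ has no such argument, and a step in $\mathcal X$ has at most one. Hence
$$\mu-1\le|\mathcal X|+2|\mathcal Y|.\tag{5}$$

We show that (4) or (5) is strict. Let $g_C$ be the last member of $\mathcal G$. All carriers precede it. If $C$ has length two, then $g_C$ is a non-carrier not counted on the left of (4), so (4) is strict.

If $C$ has length three, let $e,e'$ be the labels of the arguments of $g_C$. Let $w$ equal $-\eta$ on $e,e'$ and $R\Lambda$ on the third edge. Neither argument of $g_C$ fires on $(C,w)$, so $g_C$ does not. By (P4), $F$ does.

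Starting from $F$, pass repeatedly to a firing argument until a quantity $g\notin\mathcal Y$ is reached. Since $g\ne g_C$, it precedes $g_C$. It is alive on $C$, so it is a carrier and $g\ne F$. Thus some step in $\mathcal Y$ has a carrier as an argument, and (5) is strict.

It follows that $|\mathcal X|+|\mathcal Y|\ge t_3$. Since $|\mathcal G|=t_2+t_3$, we get $T\ge t_2+2t_3$. $\square$

For Theorem 3 we need a long alternating sequence that avoids a sparse set of pairs.

**Lemma 3.** *Let $M\ge2$ and $S\subseteq\{1,\dots,M\}^2$, with $|S|\le M^2/288$. There are integers $x$ and $y_0<y_1<\dots<y_\ell$, all in $[1,M/2]$, such that $\ell+1\ge M/4$ and, for $0\le s<\ell$,*
$$(y_s+x,\ y_{s+1})\notin S\quad(s\text{ even}),\qquad(y_{s+1}+x,\ y_s)\notin S\quad(s\text{ odd}).\tag{6}$$

*Proof.* We use the discrete one-sided maximal inequality. For a finite set $P\subset\mathbb Z$, at most $2|P|$ integers $z$ have an interval $\{z+1,\dots,z+\delta\}$ with more than half of its points in $P$. To see this, take the least such $z$ and its $\delta$, then the least such $z'\ge z+\delta$, and so on. The chosen intervals are disjoint, so their total length is at most $2|P|$. The sets $\{z,\dots,z+\delta-1\}$ contain all the integers in question.

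For a given $x$, call $y\in\mathbb Z$ *blocked* if, for some $\delta\ge1$, the set $S$ contains more than half of the pairs $(y+x,y+k)$, $1\le k\le\delta$, or more than half of the pairs $(y+x+k,y)$, $1\le k\le\delta$.

Applying the maximal inequality to every row and column of $S$ shows that $y$ is blocked for at most $4|S|$ pairs $(x,y)$. Since $\lfloor M/2\rfloor\ge M/3$, some integer $x\in[1,M/2]$ has at most $M/24$ blocked integers.

Let $y_0$ be the least positive unblocked integer. Let $y_{s+1}$ be the least unblocked integer above $y_s$ that satisfies (6). Since $y_s$ is unblocked, at least half of the integers skipped between $y_s$ and $y_{s+1}$ are blocked. So at most $M/12$ positive integers are skipped in all. At least $M/3-M/12=M/4$ terms therefore lie in $[1,M/2]$. $\square$

*Proof of Theorem 3.* Assign every step to the row that it reads, or to an arbitrary row if it reads no input. Put
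$$\lambda=\frac{n^2}{5000\,T}\le\frac n{5000},\qquad m=\lceil\lambda M\rceil\le(n-1)M .$$

*Approximating the steps.* We define numbers $\varphi_g(a)$, $1\le a\le M$, by induction on the step $g$. Let $g$ belong to row $i$. For $j\ne i$ and $1\le b\le M$, evaluate the recursion up to $g$ as follows.

- The input $(i,j)$ has the value $|a_{ii}|\theta^{a-b-1}$, and all other inputs are zero.
- Earlier steps $g'$ of rows $i$ and $j$ receive the values $\varphi_{g'}(a)$ and $\varphi_{g'}(b)$, respectively.
- Earlier steps of other rows, and $g$ itself, are computed by their own functions.

Call the resulting value $\psi_g(a;j,b)$. Let $\varphi_g(a)$ be the $m$-th largest of these $(n-1)M$ numbers, counted with multiplicity.

Choose $p$ uniformly from $\{1,\dots,M\}^n$. Let $\Omega$ be the event that, for every row $i$ and every step $g$ of that row, some $j\ne i$ satisfies $\psi_g(p_i;j,p_j)\ge\varphi_g(p_i)$. Given $g$ and $p_i$, let $m_j$ be the number of values of $p_j$ that satisfy this inequality. Then $\sum_jm_j\ge m$, so the probability of failure for $g$ is $\prod_j(1-m_j/M)\le\exp(-\lambda)$. Thus $\Omega$ fails with probability at most $T\exp(-\lambda)$.

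The input $(i,j)$ of $A[p]$ is at least $|a_{ii}|\theta^{p_i-p_j-1}$. Monotonicity and induction therefore give, on $\Omega$,
$$g(A[p])\ge\varphi_g(p_i)\qquad\text{for every row }i\text{ and every step }g\text{ of that row}.\tag{7}$$

*Choosing pairs of rows.* For $i<j$, let $S_{ij}$ consist of the pairs $(a,b)$ such that $\psi_g(a;j,b)>\varphi_g(a)$ for some step $g$ of row $i$, or $\psi_g(b;i,a)>\varphi_g(b)$ for some step $g$ of row $j$. Then
$$\sum_{i<j}|S_{ij}|\le TM(m-1)\le T\lambda M^2 .$$
Let $T_{ij}$ be the number of steps in rows $i$ and $j$ together. The averages of $|S_{ij}|$ and $T_{ij}$ over all pairs are at most $4M^2/5000$ and $2T/n$. By Markov's inequality, at least half of the pairs satisfy
$$|S_{ij}|\le M^2/288,\qquad T_{ij}\le8T/n\le0.08M.\tag{8}$$
Averaging over matchings with $\lfloor n/2\rfloor$ pairs, we find at least $n/6$ disjoint pairs that satisfy (8).

*Comparing with a singular matrix.* Fix one of these pairs, and apply Lemma 3 to $S_{ij}$. Put $v_s=y_s+x$ for even $s$, and $v_s=y_s$ for odd $s$. We associate even indices with row $i$ and odd indices with row $j$.

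Let $A_0$ be a singular matrix with the same diagonal as $A$ and just two nonzero off-diagonal entries, of moduli $|a_{ii}|\theta^x$ at $(i,j)$ and $|a_{jj}|\theta^{-x}$ at $(j,i)$. We claim that, if $g$ is the $k$-th step among those of rows $i$ and $j$, then
$$\varphi_g(v_s)\ge g(A_0)\qquad\text{for all }k\le s\le\ell\text{ with the parity of the row of }g.\tag{9}$$

We use induction on $k$. Let $g$ belong to row $i$, and let $s\ge k$ be even. Since $v_s-v_{s-1}-1\ge x$, the inputs of row $i$ used for $\psi_g(v_s;j,v_{s-1})$ are at least those of $A_0$. By induction, the values assigned to earlier steps of rows $i,j$ are at least their values at $A_0$. The same then holds for earlier steps of other rows, whose inputs vanish at $A_0$. Hence
$$g(A_0)\le\psi_g(v_s;j,v_{s-1})\le\varphi_g(v_s),$$
where the last inequality holds because $(v_s,v_{s-1})\notin S_{ij}$. For row $j$ the argument is the same, using $v_s-v_{s-1}-1\ge-x$. This proves (9).

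Suppose now that $p_i=v_s$ and $p_j=v_{s'}$, with $s$ even, $s'$ odd and $s,s'\ge T_{ij}$. On $\Omega$, inequalities (7) and (9) give $g(A[p])\ge g(A_0)$ for all steps of rows $i,j$, and then for all other steps. In particular, $F(A[p])=\infty$.

At least $0.17M$ indices satisfy $T_{ij}\le s\le\ell$. Since $M\ge100$, there are at least $0.08M$ of each parity. So the condition on $(p_i,p_j)$ has probability at least $0.0064$. These conditions are independent for disjoint pairs. They all fail with probability at most $\exp(-n/1000)\le\exp(-\lambda)$. Adding the probability that $\Omega$ fails completes the proof. $\square$

*Proof of Theorem 4.* (a) We apply Gaussian elimination to $\langle A\rangle x=\mathbf 1$, with the convention $0\cdot\infty=0$. Start with $c_{ij}=|a_{ij}|$ for $i\ne j$, $c_{ii}=0$ and $y_i=1$. For $k=1,\dots,n$, put $\pi_k=1/(|a_{kk}|-c_{kk})$, or $\pi_k=\infty$ if the denominator is not positive. For the neighbours $i,j>k$ of $k$, update
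$$c_{ij}\leftarrow c_{ij}+(c_{ik}\pi_k)c_{kj},\qquad y_i\leftarrow y_i+(c_{ik}\pi_k)y_k .$$
Finally compute $x_k=\pi_k\big(y_k+\sum_{j>k}c_{kj}x_j\big)$ in reverse order, and put $F=\max_kx_k$.

All steps are nondecreasing. If $A$ is an $H$-matrix, all pivots are positive and $F=\|\langle A\rangle^{-1}\|_\infty$. Otherwise some $\pi_k$ is infinite, and so is $F$.

Let $k$ have $d_k$ larger neighbours. The number of binary steps is at most $\sum_k(2d_k^2+5d_k+3)$. Since $t_2=\sum_kd_k$ and $t_3=\sum_kd_k(d_k-1)$, this is the stated count.

For the row version, keep only the numbers $\pi_kc_{kj}$, for neighbours $j>k$, and $\pi_ky_k$. Each is a nondecreasing function of row $k$ and of the numbers kept earlier. One further step gives $F$.

(b) We use elimination with maxima in place of sums, as in [4]. Put $c_{ij}=(n-1)|a_{ij}|/|a_{ii}|$, absorbing the constant factors into the steps that read the inputs. In this part, any product with an infinite factor is infinite.

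For $k=1,\dots,n-1$, first replace $c_{ik}$ by $\infty$ for each $i>k$ with $c_{ik}c_{ki}\ge1$. Then update $c_{ij}\leftarrow\max\{c_{ij},c_{ik}c_{kj}\}$ for distinct $i,j>k$. The output is the final $c_{n,n-1}$, and the number of steps is $t_2+2t_3$.

An infinite entry always propagates to the output. A directed cycle of any length with product at least one is shortened when its least vertex is eliminated. It eventually has length two and produces an infinite entry. If all cycles have product below one, then so do all closed walks, and no infinite entry appears. Thus $F<\infty$ exactly when all cycle products are below one. This holds if $J(A)<1/(n-1)$.

To check soundness, suppose that $F<\infty$. Choose $\gamma>1$ such that all cycle products for the weights $\gamma c_{ij}$ are still below one. Let $x_i$ be the largest product of these weights along a walk from $i$, the empty walk included. Then $\gamma c_{ij}x_j\le x_i$, so $\langle A\rangle x>0$ and $A$ is nonsingular.

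(c) Put $G=(|D|-|L|)^{-1}|U|$, $h^{(0)}=\mathbf 1$ and $z^{(0)}=0$. Define
$$(|D|-|L|)h^{(k)}=|U|h^{(k-1)},\qquad(|D|-|L|)z^{(k)}=|U|z^{(k-1)}+\mathbf 1 .$$
By forward substitution, each component takes one row step. Let
$$F_k=\frac{\|z^{(k)}\|_\infty}{1-\|h^{(k)}\|_\infty},$$
with the value $\infty$ if the denominator is not positive. For $k=1$ this is the first bound in (1).

We have $\|h^{(k)}\|_\infty=\|G^k\|_\infty$. If this is below one, then $\langle A\rangle^{-1}=\sum_{s\ge0}G^s(|D|-|L|)^{-1}\ge0$. The vector $w=\langle A\rangle^{-1}\mathbf 1$ satisfies $w=z^{(k)}+G^kw$, and therefore
$$\|A^{-1}\|_\infty\le\|w\|_\infty\le F_k\le\frac{\|w\|_\infty}{1-\|G^k\|_\infty}.$$
On $\mathcal H(r,K)$ we have $|U|x\le r(|D|-|L|)x$. Hence $Gx\le rx$ and $\|G^k\|_\infty\le Kr^k$. $\square$

*Proof of Corollary 1.* (a) Take $A$ with no zero entries and $J(A)<r$. One of the finitely many recursions covers $A[p]$ on a set of positive upper density. Apply Theorem 2, and use Theorem 4(b) for exactness.

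(b) The upper bound follows from Theorem 4(a) and (c). For the lower bound, take $|a_{ij}|=|a_{ii}|/n^2$ for $i\ne j$, $\theta=n^2$ and $M=1+\lfloor\log K/\log\theta\rfloor$. Then $A[p]\in\mathcal H(r,K)$ for all $p\in\{1,\dots,M\}^n$.

A sound recursion covering $A$ must read every row. Otherwise we could increase an unread entry until the moduli dominate those of a singular matrix with one cycle of length two. So $T\ge n$. By Theorem 3, either $T>nM/100$ or $T\log(T+1)\ge n^2/5000$. Each alternative gives the required bound. $\square$

It was noted in [5] that (1) extends to Gudkov matrices, for which $PAP^T$ is a Nekrasov matrix for some permutation matrix $P$. Corollary 1(a) limits all extensions of this kind. The best ordering, subset or partition of the indices may be chosen for each matrix free of charge. As long as each choice gives a sound binary recursion with fewer than $\nu_n$ steps, some matrices of arbitrarily small Jacobi radius remain uncovered.

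The same count applies to two related problems. First, any binary monotone upper bound for the Perron root of nonnegative matrices that is accurate within a factor depending only on $n$ needs $\nu_n$ steps. Indeed, comparing such a bound for $J(A)$ with $1$ can be absorbed into the last step, and gives a sound recursion to which Corollary 1(a) applies.

Second, take logarithms in the proof of Theorem 4(b). Deciding whether a weighted digraph on $n$ vertices, with weights in $[-\infty,\infty)$ and no loops, has a cycle of nonnegative weight then has monotone real circuit complexity exactly $\nu_n$.

The scalings used in the proof of Theorem 2 are very large, and we do not claim its exact counts for moderate $K$. Some growth is unavoidable, since $F_k$ covers $\mathcal H(1/2,K)$ with $O(n^2\log K)$ binary steps. Theorem 3 applies already to scalings polynomial in $n$, but it counts row steps only.

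## 3. Numerical examples

The effect of scaling can be seen in order three. The matrices
$$A_s=\begin{bmatrix}1&-0.1/s&-0.1/s^2\\-0.1s&1&-0.1/s\\-0.1s^2&-0.1s&1\end{bmatrix},\qquad s\ge1,$$
are diagonally similar to each other. They satisfy $J(A_s)=0.2$ and $\|A_s^{-1}\|_\infty=(45+5s+5s^2)/44$. Elimination returns this value for every $s$. Both bounds in (1) equal $F_1$, because the diagonal entries are one. In the table, a dash means that the bound is infinite.

| $s$ | exact $\Vert A_s^{-1}\Vert_\infty$ | Varah | $F_1$ | $F_2$ |
|---|---|---|---|---|
| $1$ | 1.250 | 1.250 | 1.513 | 1.267 |
| $2$ | 1.705 | 2.500 | 1.773 | 1.708 |
| $10$ | 13.52 | – | 14.96 | 13.56 |
| $10^2$ | 1149 | – | – | 1189 |
| $10^4$ | $1.136\cdot10^7$ | – | – | – |

Repeating the recursion extends the range of admissible scalings, as in Theorem 4(c).

For $n=100$, a sound binary recursion that covers all diagonal similarities of even one matrix without zero entries has at least $651\,750$ steps. Elimination gives the best bound in terms of moduli, for every $H$-matrix of that order, in at most $681\,750$ steps.
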